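# Partitioned optimization without the partition: stationary points with one hidden linear index

Claude

*Autonomous unpublished manuscript*

**Abstract:** Partitioned optimization addresses problems that become easy once a few combinations of the variables are fixed, but the user must supply these combinations. We show that this knowledge is not needed to find stationary points when a single linear combination is involved and the subproblems are well conditioned.

Consider a function of $n$ variables with a Lipschitz Hessian that is strongly convex, with condition number $L/\mu$, on the hyperplanes orthogonal to an unknown vector. Across these hyperplanes it may be nonconvex and vary abruptly. From exact function values only, a randomized algorithm finds an $\varepsilon$-stationary point over a compact convex set. Its expected number of evaluations is polynomial in $n$, in $L/\mu$, and in the *logarithms* of $1/\varepsilon$ and of the bounds on the derivatives. Its core is a deterministic, dimension-free method for possibly nonsmooth functions that an unknown rank-one quadratic term makes strongly convex.

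For an unknown term of rank $d$, we bound the price of not knowing the partition by a factor that is independent of $n$ and $\varepsilon$, but exponential in $d^2$ times a condition number. Global minimization requires exponentially many evaluations even for $d=1$. Our polynomials have large degrees, and the results are theoretical.

# 1 Introduction

The *partitioned optimization framework* (POf) of Audet, Bouchet and Bourdin [3] splits the variables space into the level sets of an index function $\chi$ with few outputs. An oracle minimizes the objective on each level set, and a derivative-free method minimizes the resulting value $\Phi(x)$ over the index $x$. The framework needs $\chi$ explicitly, and its authors accordingly exclude blackbox problems from its scope. This work studies how much of its efficiency survives when a good partition exists but is unknown. Section 1.1 explains the difficulty, Section 1.2 states the results, Section 1.3 compares them with earlier work, and Section 1.4 gives the plan.

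**Notation:** The space $\mathbb Y$ is a real Hilbert space, and $\Omega\subseteq\mathbb Y$ is a nonempty closed convex set of diameter at most $R$. For $\varphi:\Omega\to\mathbb R$, we denote by $\partial\varphi$ the Fréchet subdifferential of its extension by $+\infty$. If $\varphi$ is smooth, then $\partial\varphi=\nabla\varphi+N_\Omega$, where $N_\Omega$ is the normal cone. A point $y\in\Omega$ is *$\varepsilon$-stationary* if $\operatorname{dist}(0,\partial\varphi(y))\le\varepsilon$. The operator $u\otimes v$ maps $w$ to $\langle v,w\rangle u$. The constants in $O(\cdot)$ are absolute.

## 1.1 Motivation and motivating example

Take a smooth version of the first example of [3] and rotate its variables:

$$\varphi(y)\triangleq\|z-c(x)\|^2+h(x),\qquad (x,z)\triangleq Uy\in\mathbb R\times\mathbb R^{n-1},$$

where the orthogonal matrix $U$ and the functions $c$ and $h$ are unknown. The low values of $\varphi$ form a valley around the curve $z=c(x)$. This valley is very long if $c$ oscillates quickly, and a descent method moves slowly along it if $h$ is nearly flat. A user who knows $U$ avoids both problems, because bisection on $x$ skips most of the valley.

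It is natural to try to estimate the normal vector $a$ of the partition sets first. This is impossible in general, since a function with such a partition can equal $\|y\|^2/2$ outside a region of exponentially small relative volume.

Another attempt is to guess $a$ and to correct the guess whenever a subproblem turns out to be nonconvex. However, a direction $u$ of negative curvature only shows that $|\langle a,u\rangle|$ is not small. The sign remains unknown, so each correction doubles the number of candidates.

Our method avoids this branching. It produces *pairs* of directions $(u,v)$ for which a continuity argument certifies that $\langle a,u\rangle$ and $\langle a,v\rangle$ have the same sign. This is a linear inequality on the operator $a\otimes a$, and linear inequalities can be learned efficiently.

## 1.2 Contributions

Given a point $y^0\in\Omega$, consider the problem

$$\underset{y\in\mathbb Y}{\text{minimize}}\quad\varphi(y)\quad\text{subject to}\quad y\in\Omega.\tag{P}$$

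The index function is $\chi(y)\triangleq\langle a,y\rangle$ for an unknown unit vector $a$, and $\Phi(x)\triangleq\min\{\varphi(y):y\in\Omega,\ \chi(y)=x\}$. Our algorithms know $\Omega$ and the constants in the following assumptions.

**Assumption 1.** The space is $\mathbb Y=\mathbb R^n$, and there are constants $0<\mu\le L$ and $\Lambda\ge1$ such that the following holds on $\{y:\operatorname{dist}(y,\Omega)<R\}$. The function $\varphi$ can be evaluated exactly, its Hessian is bounded by $\Lambda L$ and is $(\Lambda L/R)$-Lipschitz, and

$$\mu\|u\|^2\le\langle\nabla^2\varphi(y)u,u\rangle\le L\|u\|^2\quad\text{for all }u\perp a.$$

Thus $L/\mu$ is the condition number of the subproblems, while $\Lambda$ measures how abruptly they change with the index. Our main result depends on $\Lambda$ only through its logarithm.

**Theorem 1.** Under Assumption 1, a randomized algorithm that uses only values of $\varphi$ returns, almost surely, an $\varepsilon$-stationary point of Problem (P). Its expected number of evaluations is bounded by a fixed polynomial in

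$$n,\qquad L/\mu,\qquad\ln(2\Lambda+LR/\varepsilon).$$

The rest of its work consists of polynomially many arithmetic operations, square roots, Gaussian draws, eigendecompositions, and projections onto $\Omega$ in Euclidean norms.

**Corollary 1.** If moreover $\Phi$ is convex, then a point $y\in\Omega$ with $\varphi(y)\le\min_\Omega\varphi+\varepsilon R$ is found within a bound of the same form.

Theorem 1 rests on a second result, which needs neither smoothness nor a finite dimension.

**Assumption 2.** The function $\varphi:\Omega\to\mathbb R$ is lower semicontinuous, and $\varphi+\frac\rho2\chi^2-\frac\mu2\|\cdot\|^2$ is convex for some $0<\mu\le\rho$. We set $\kappa\triangleq\rho/\mu$.

Under Assumption 2, we access $\varphi$ through its values and through *steps*. Given $y\in\Omega$ and $t\in\mathbb Y$, a step with tolerance $\delta\ge0$ returns any point $y^+=\mathtt{step}(y,t)\in\Omega$ such that, with $s\triangleq\|y^+-y\|$,

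$$\operatorname{dist}(t,\partial\varphi(y^+))\le4\rho s+\delta,\qquad\varphi(y^+)\le\varphi(y)+\langle t,y^+-y\rangle-2\rho s^2+\delta s.\tag{1}$$

For instance, the minimizer over $\Omega$ of the strongly convex function $\varphi-\langle t,\cdot\rangle+2\rho\|\cdot-y\|^2$ is a step with $\delta=0$. Remark 1 gives a gradient version. Neither involves $a$.

**Theorem 2.** Under Assumption 2, the deterministic Algorithm 1 returns an $\varepsilon$-stationary point after

$$O\big(\kappa^{15}\ln^2(2+\rho R/\varepsilon)\big)$$

steps. This holds for any steps with tolerance $\delta\le c\,\varepsilon\kappa^{-9/2}$, where $c>0$ is an absolute constant.

Two auxiliary results delimit these theorems. The first concerns $d$ hidden indices. For a linear map $A:\mathbb Y\to\mathbb R^d$ with $\|A\|\le1$, let $\mathcal F(A,\mu,\rho)$ be the class defined by Assumption 2 with $\|Ay\|^2$ in place of $\chi(y)^2$. A *proximal call* at $c$ returns the minimizer $y$ of $\varphi+32\rho\|\cdot-c\|^2$ over $\Omega$, the value $\varphi(y)$, and the subgradient $64\rho(c-y)$. A method *succeeds* when this subgradient has norm at most $\varepsilon$.

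**Theorem 3.** Suppose that, for each $B:\mathbb Y\to\mathbb R^d$ with $\|B\|\le1$, a deterministic method that knows $B$ succeeds on $\mathcal F(B,\mu/2,16\rho)$ within $N$ proximal calls. Then a deterministic method that does not know $A$ succeeds on every class $\mathcal F(A,\mu,\rho)$ within $2\cdot3^{32d^2\kappa}N$ proximal calls.

The second shows that the solutions targeted in [3] are out of reach without the partition.

**Theorem 4.** Let $\Omega$ be the unit ball of $\mathbb R^n$. Consider a possibly randomized algorithm that evaluates $\varphi$ and $\nabla\varphi$ at $T$ points of norm less than $3$ and returns a point of $\Omega$. For each of the following tasks, there is a function on which its success probability is at most $(T+1)e^{-n/72}$:

a) reach a value below $\min_\Omega\varphi+\frac12$, under Assumption 1 with $(\mu,L,R,\Lambda)=(1,1,2,120)$;

b) come within distance $\frac12$ of a local solution, under Assumption 2 with $(\mu,\rho)=(\frac34,4)$.

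## 1.3 Literature review

Problems that become convex when a few linear forms are fixed are the subject of *low-rank nonconvex optimization* [15]. These forms are part of the input there. The splitting of the variables is also given in the POf, in min-min methods with a small block [12], and in recent greybox Bayesian optimization [13]. Active subspaces [9] and random embeddings [8] do handle unknown structure, but they require $\varphi$ to vary little along most directions. Under Assumption 1, it is strongly convex along all directions of a hyperplane.

Without structure, the cost of stationarity is polynomial in $1/\varepsilon$. The order $\varepsilon^{-2}$ is necessary in high dimension for functions with a Lipschitz gradient [7]. Already on a square, the order $\varepsilon^{-1/2}$ is necessary for deterministic methods [21], and up to logarithms for randomized ones [5]. Trapping methods [5, 14, 21] exploit a small *ambient* dimension. Our nested intervals play the role of their traps, in a coordinate that the algorithm cannot compute. To our knowledge, no earlier method has a polylogarithmic worst-case bound under Assumption 1 or 2.

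Long moves along a valley go back to the *ravine method* of Gelfand and Tsetlin [11]. Davis, Drusvyatskiy and Jiang [10] use a ravine to prove a nearly linear local rate for smooth functions with fourth-order growth. Theorem 2 holds from any starting point, and it assumes neither smoothness nor growth along the valley.

Several of our ingredients are known. Running a method under a convexity hypothesis and exploiting its failure is the principle of [6]. Our learning rule is the relaxation, or perceptron, update [1, 17]. Conditions (1) and the length estimate in Lemma 1 follow the Łojasiewicz argument of [2]. Section 3 uses space dilation [18] and interpolation by a maximum of minorants [20]. Theorem 4 is an instance of the classical hidden-direction argument [16]; see [19] for a recent use. The new elements are the construction of pairs with a certified common sign and the reduction in Section 3.

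## 1.4 Outline of this work

Section 2 states Algorithm 1 and proves Theorem 2. Section 3 derives Theorem 1 and Corollary 1 from it. Section 4 proves Theorems 3 and 4. Section 5 discusses limitations and open questions.

# 2 The algorithm and the proof of Theorem 2

Assumption 2 holds throughout this section. Dividing $\varphi$, $\varepsilon$ and $\delta$ by $\mu$, we assume that $\mu=1$ and $\rho=\kappa$. We set

$$k\triangleq\sqrt\kappa,\qquad\theta\triangleq\frac{10^{-6}}{\kappa},\qquad\nu\triangleq\frac1{16\kappa},\qquad\eta\triangleq\frac{\theta\nu^2}{36\kappa},\qquad\mathcal L\triangleq\ln\Big(2+\frac{\kappa R}\varepsilon\Big),$$

and we require $\delta\le\eta\varepsilon/(2k)$. The *path* of a sequence of points is the polygonal line joining them in order.

## 2.1 The algorithm

The procedure $\mathtt{descent}(q)$ sets $y_0\triangleq q$ and does the following for $j=1,2,\dots$

1. Compute $y_j\triangleq\mathtt{step}(y_{j-1},0)$ and $e_j\triangleq5\kappa\|y_j-y_{j-1}\|$.
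2. If $e_j\le\varepsilon$, halt the whole algorithm and output $y_j$.
3. If $\varphi(y_j)\le\varphi(y_i)-4e_i^2$ for some $1\le i<j$, return the *mark* $z\triangleq y_i$, together with its *witness* $z'\triangleq y_j$ and its *level* $\lambda(z)\triangleq\frac12(\varphi(z)+\varphi(z'))$.

Lemma 1 shows that $\varphi>\lambda(z)$ on the whole unknown partition set through $z$. A mark is therefore a wall that low paths cannot cross.

**Algorithm 1** (descent with a learned partition).

**Initialization:** set the incumbent $p\triangleq\mathtt{descent}(y^0)$, the history $\mathcal H\triangleq\{p\}$, the operator $M\triangleq0$ and the radius $r\triangleq+\infty$.

**Repeat:**

- **`push` phase.** Set $v\triangleq(p'-p)/\|p'-p\|$ and $b\triangleq Mv/\|Mv\|$, with $b\triangleq v$ if $Mv=0$. From $y_0\triangleq p'$, compute
$$y_{i+1}\triangleq\mathtt{step}\big(y_i,\ \theta\langle b,y_i-p\rangle b\big)$$
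up to and including the first *short* step, meaning $\|y_{i+1}-y_i\|\le\eta\|y_i-p\|$. Cut the path at its first point $q$ such that
$$\|q-p\|\ge r\qquad\text{or}\qquad\|q-w\|\le\|w-p\|/(8k)\ \text{ for some }w\in\mathcal H.$$
In the second case, $q$ *meets* $w$. If there is no such point, the iteration *stalls* and $q$ is the end of the path.

- **`record` phase.** If the iteration stalls, store $(\bar p,\bar q,\bar v,\bar b)\triangleq(p,q,v,b)$, and set $\ell\triangleq\|q-p\|$ and $r\triangleq\kappa\eta\ell$.

- **`descent` phase.** Add $z\triangleq\mathtt{descent}(q)$ to $\mathcal H$. If $\lambda(z)<\lambda(p)$, the iteration is *successful* and $p$ is replaced by $z$.

- **`learning` phase**, only if $r<+\infty$.
  - If $\langle\bar b,\bar q-\bar p\rangle\le\nu\ell$, set $u\triangleq(\bar q-\bar p)/\ell$.
  - Otherwise, if $\|p'-\bar p\|\ge3k\ell$, let $\Gamma$ be the concatenation of the `descent` path of the last stalled iteration and of the `push` and `descent` paths of all later successful iterations. Let $y^*$ be the last point of $\Gamma$ with $\langle\bar b,y^*-\bar q\rangle\le\nu\|y^*-\bar q\|$, and set $u\triangleq(y^*-\bar q)/\|y^*-\bar q\|$.
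  - If $u$ has been defined, replace $M$ by the projection of $M+\nu\,u\otimes\bar v$ onto the Hilbert–Schmidt unit ball, and set $r\triangleq+\infty$.

The `push` phase accelerates along the valley, treating $b$ as the normal of the partition. A stall suggests that the valley ends nearby, so the search continues at a finer scale. If the incumbent nevertheless escapes, its route shows that $b$ was wrong.

**Remark 1.** Suppose that $\varphi$ is differentiable and $\|\tilde g-\nabla\varphi(y)\|\le\delta$. Let $y^+$ be the projection of $y-(\tilde g-t)/(3\rho)$ onto $\Omega$. Then $t-\tilde g+3\rho(y-y^+)\in N_\Omega(y^+)$, and so $\langle\tilde g-t,y^+-y\rangle\le-3\rho s^2$. Hence (1) holds whenever $\omega(y,y^+)\le\rho$, where $\omega(y,y)\triangleq0$ and

$$\omega(y,w)\triangleq\max\left\{\frac{\|\nabla\varphi(w)-\nabla\varphi(y)\|}{\|w-y\|},\ \frac{2\,|\varphi(w)-\varphi(y)-\langle\nabla\varphi(y),w-y\rangle|}{\|w-y\|^2}\right\}.$$

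## 2.2 Proof of Theorem 2

The analysis uses the $k$-Lipschitz linear form $\xi\triangleq k\chi$. By Assumption 2, for all $y,w\in\Omega$ and $g\in\partial\varphi(w)$,

$$\varphi(y)\ge\varphi(w)+\langle g,y-w\rangle+\tfrac12\|y-w\|^2-\tfrac12\xi(y-w)^2.\tag{2}$$

The function $\varphi+\frac\kappa2\|\cdot\|^2$ is convex. Hence (1) implies that every point $w$ of a step $[y,y^+]$ satisfies

$$\varphi(w)\le\varphi(y)+\langle t,w-y\rangle-\big(\tfrac32\kappa s-\delta\big)\|w-y\|.\tag{3}$$

The coefficient $\frac32\kappa s-\delta$ is at least $\kappa s$ when $\kappa s\ge2\delta$.

### 2.2.1 Lemmas on the two kinds of paths

**Lemma 1.** The procedure $\mathtt{descent}(q)$ makes $O(\kappa\mathcal L)$ steps. If it halts the algorithm, its output is $\varepsilon$-stationary. Otherwise it returns a mark $z$, and

$$\|y-q\|^2\le405\,(\varphi(q)-\varphi(y))\quad\text{for all }y\text{ on its path},\tag{4}$$

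$$\lambda(z)-\varphi(z')\ge\max\{2\varepsilon^2,\ \|z'-z\|^2/810\},\tag{5}$$

$$\xi(y-z)^2\ge2(\lambda(z)-\varphi(y))+\tfrac12\|y-z\|^2+\varepsilon^2\quad\text{for all }y\in\Omega.\tag{6}$$

**Proof.** Let $s_i\triangleq\|y_i-y_{i-1}\|$. Since $\delta\le\varepsilon/10$, (1) shows that $y_i$ is $\varepsilon$-stationary if $e_i\le\varepsilon$. Otherwise $\kappa s_i\ge2\delta$, so that

$$\operatorname{dist}(0,\partial\varphi(y_i))\le e_i\qquad\text{and}\qquad\Delta_i\triangleq\varphi(y_{i-1})-\varphi(y_i)\ge\kappa s_i^2.$$

Suppose that the procedure has not stopped at index $J$, and let $D_i\triangleq\varphi(y_i)-\varphi(y_J)$. For $1\le i\le J$,

$$D_i\le4e_i^2\le100\kappa\Delta_i=100\kappa(D_{i-1}-D_i).$$

Thus $D_i$ is divided by at least $1+1/(100\kappa)$ at each index. As $D_1\le100\kappa^2R^2$ and $D_{J-1}\ge\varepsilon^2/(25\kappa)$, we get $J=O(\kappa\mathcal L)$.

Since $D_{i-1}\le101\kappa\Delta_i$, we also have

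$$\sqrt{D_{i-1}}-\sqrt{D_i}\ge\frac{\Delta_i}{2\sqrt{101\kappa\Delta_i}}\ge\frac{s_i}{\sqrt{404}}.$$

Summing gives $\|y_i-y_l\|^2\le404(\varphi(y_l)-\varphi(y_i))$ for $l\le i\le J$. Now suppose that a mark is returned at index $J+1$. For $y\in[y_i,y_{i+1}]$, (3) gives $\|y-y_i\|^2\le\varphi(y_i)-\varphi(y)$. By the Cauchy–Schwarz inequality, $\|y-y_l\|^2\le405(\varphi(y_l)-\varphi(y))$. The choice $y_l=q$ proves (4). The choice $(y_l,y)=(z,z')$, together with the stopping test, proves (5).

Finally, let $z=y_i$. Inequality (2) yields $\varphi(y)\ge\varphi(z)-e_i^2+\frac14\|y-z\|^2-\frac12\xi(y-z)^2$. Since $\lambda(z)\le\varphi(z)-2e_i^2$, this proves (6). □

For the current incumbent, let $\sigma$ be the sign of $\xi(p'-p)$. It is nonzero by (6).

**Lemma 2.** The `push` phase makes $O(\kappa^8\mathcal L)$ steps. Every point $y$ of its path satisfies

$$\varphi(y)\le\varphi(p')+\theta\|y-p\|^2,\tag{7}$$

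$$\sigma\,\xi(y-p)\ge\max\{\varepsilon,\ \tfrac12\|y-p\|\}.\tag{8}$$

**Proof.** By (6), any point satisfying (7) has $\xi(y-p)^2\ge\frac14\|y-p\|^2+\varepsilon^2$, and in particular $\|y-p\|\ge\varepsilon/k$. So (8) follows from (7) by continuity along the path.

Let $\psi(y)\triangleq\varphi(y)-\frac\theta2\langle b,y-p\rangle^2$. Assume that $\psi(y_i)\le\varphi(p')$, which holds for $i=0$. Then $y_i$ satisfies (7), so $\eta\|y_i-p\|\ge2\delta$. Let $s\triangleq\|y_{i+1}-y_i\|$. By (3) and the concavity of $\psi-\varphi$,

$$\psi(y)\le\psi(y_i)-\big(\tfrac32\kappa s-\delta\big)\|y-y_i\|\quad\text{on }[y_i,y_{i+1}].$$

If the step is not short, then $s\ge2\delta$. Hence $\psi\le\varphi(p')$ on the segment, and $\psi(y_{i+1})\le\psi(y_i)-\kappa\eta^2\|y_i-p\|^2$.

If the step is short, it is the last one. On it, $\psi(y)-\psi(y_i)\le\delta s\le\frac12\eta^2\|y_i-p\|^2\le\frac\theta2\|y-p\|^2$. This proves (7).

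Let $E_i\triangleq\lambda(p)-\psi(y_i)$. By (5) and (6), $E_0\ge2\varepsilon^2$ and $E_i\le\kappa\|y_i-p\|^2\le\kappa R^2$. Each step that is not short multiplies $E_i$ by at least $1+\eta^2$. So there are $O(\eta^{-2}\mathcal L)$ steps. □

### 2.2.2 A nested sequence of hidden intervals

The incumbent has the lowest level in $\mathcal H$. By (6), $\xi(p')\notin\xi(\mathcal H)$. Let $I$ be the connected component of $\mathbb R\setminus\xi(\mathcal H)$ that contains $\xi(p')$ at the start of an iteration, and let $I^+$ be the corresponding interval at its end. We write $|I|$ for the length of $I$, possibly infinite.

**Lemma 3.** The point $\xi(p)$ is always an endpoint of $I$. Moreover, an iteration that starts with incumbent $p$ and produces a mark $z$ has the following properties.

a) The interval $I^+$ is one of the two components of $I\setminus\{\xi(z)\}$, and $|\xi(z-w)|\ge\|q-p\|/(135k)$ for every earlier mark $w$.

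b) If the iteration is unsuccessful, then $q\ne p'$ and $|I^+|\le2k\|q-p\|$.

c) If $q$ meets a mark, then $|I|\le2k\|q-p\|$.

**Proof.** The first claim holds initially. We assume it at the start of an iteration and prove the other claims along with its preservation.

a) Let $w$ be an earlier mark, so that $\lambda(w)\ge\lambda(p)\ge\varphi(p')$. If $q=p'$, then (4)–(6) give $\xi(y-w)^2\ge\|q-p\|^2/405$ on the `descent` path.

Suppose that $q\ne p'$. Every point $y$ of the cut `push` path satisfies $\|y-w\|\ge\|w-p\|/(8k)$, hence $\|y-p\|\le9k\|y-w\|$. By (6) and (7), $\xi(y)\ne\xi(w)$. For $y$ on the `descent` path, (4), (6) and (7) give

$$\xi(y-w)^2\ge\tfrac2{405}\|y-q\|^2+\tfrac12\|y-w\|^2-162\kappa\theta\|q-w\|^2\ge\tfrac1{225}\|q-w\|^2.\tag{9}$$

Indeed, the first two terms sum to at least $\|q-w\|^2/205$.

In both cases the distance bound follows. Also, neither path reaches a value of $\xi(\mathcal H)$, so $\xi(z)$ and $\xi(z')$ lie in $I$. This proves a). If the iteration is successful, the first claim is preserved.

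b) If the iteration is unsuccessful, then $\varphi(q)\ge\varphi(z)\ge\lambda(z)\ge\lambda(p)$. By (5) and (7), $\|q-p\|\ge35k\|p'-p\|$, so $q\ne p'$. Applying (9) with $w=p$ gives $|\xi(z-p)|>|\xi(p'-p)|$. Therefore $I^+$ has endpoints $\xi(p)$ and $\xi(z)$, which preserves the first claim. By (4) and (7), $\|z-q\|^2\le405\,\theta\|q-p\|^2$. Hence $|I^+|\le k\|z-p\|\le2k\|q-p\|$.

c) If $q$ meets $w$, then $\|q-p\|\ge\frac78\|w-p\|$. By (8),

$$\sigma\,\xi(w-p)\ge\tfrac12\|q-p\|-k\|q-w\|>0.$$

So $\xi(w)$ lies on the same side of $\xi(p)$ as $I$, and $|I|\le k\|w-p\|\le2k\|q-p\|$. □

### 2.2.3 Validity of the learning phase

**Lemma 4.** Whenever one of the two tests of the `learning` phase holds, the vector $u$ is well defined and

$$\langle u,M\bar v\rangle\le\nu,\qquad\langle a,u\rangle\langle a,\bar v\rangle\ge2\nu.\tag{10}$$

Consequently, $M$ is updated at most $256\kappa^2$ times.

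**Proof.** The operator $M$ has not changed since the stall, and $\|M\bar v\|\le1$. By construction $\langle\bar b,u\rangle\le\nu$, which gives the first inequality.

Let $\bar\sigma$ be the value of $\sigma$ at the stall. By (8), $\bar\sigma\xi(\bar v)\ge\frac12$. It therefore suffices to prove that $\bar\sigma\xi(u)\ge\frac14$. For the first test, this is (8) at $\bar q$. We now treat the second test, so $\langle\bar b,\bar q-\bar p\rangle>\nu\ell$ and $\|p'-\bar p\|\ge3k\ell$.

*The end of $\Gamma$ is beyond $\bar q$.* The intervals are nested, so (6) gives

$$\bar\sigma\xi(p'-\bar p)\ge\|p'-\bar p\|/\sqrt2>2k\ell.$$

By Lemma 3.b), the stalled iteration was successful. Hence $\Gamma$ is a continuous path from $\bar q$ to $p'$. Moreover, $|\xi(\bar q-\bar p)|\le k\ell\le\frac13\|p'-\bar p\|$, so

$$\bar\sigma\xi(p'-\bar q)\ge\tfrac13\|p'-\bar p\|\ge\tfrac14\|p'-\bar q\|.\tag{11}$$

If $y^*$ is the end of $\Gamma$, we are done. Otherwise, the part $\Gamma^*$ of $\Gamma$ from $y^*$ to $p'$ lies in the cone $\{y:\langle\bar b,y-\bar q\rangle\ge\nu\|y-\bar q\|\}$.

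*The sign is constant on $\Gamma^*$.* Let $m\triangleq9\kappa\eta\ell$. The short step that ended at $\bar q$ had length at most $2\eta\ell$. Its vector $t$ equals $\beta\bar b$, with

$$\beta\ge\theta(\nu-2\eta)\ell\ge\theta\nu\ell/2=2m/\nu.$$

By (8), $\ell\ge\varepsilon/k$, so $\delta\le\eta\ell$. By (1), some $g\in\partial\varphi(\bar q)$ satisfies $\|g-t\|\le m$. Thus $\langle g,y-\bar q\rangle\ge m\|y-\bar q\|$ on the cone.

All incumbents after the stall have level at most $\varphi(\bar q)$. Each later `push` path either stays within distance $r$ of its incumbent or reduces to the witness. So (4) and (7) give $\varphi\le\varphi(\bar q)+\theta r^2$ on $\Gamma$. Since $2\theta r^2\le m^2/\kappa$, inequality (2) at $\bar q$ yields

$$\xi(y-\bar q)^2\ge\|y-\bar q\|^2+2m\|y-\bar q\|-m^2/\kappa\quad\text{for all }y\in\Gamma^*.\tag{12}$$

If $\|y-\bar q\|=m/\kappa$, the right-hand side exceeds $\kappa\|y-\bar q\|^2$, which is impossible. As $\|p'-\bar q\|\ge2\ell>m/\kappa$, all of $\Gamma^*$ is at distance more than $m/\kappa$ from $\bar q$. In particular $y^*\ne\bar q$, and (12) gives $|\xi(y-\bar q)|\ge\|y-\bar q\|>0$ on $\Gamma^*$. By (11) and continuity, the sign of $\xi(y-\bar q)$ is $\bar\sigma$ on all of $\Gamma^*$. Hence $\bar\sigma\xi(u)\ge1$, and (10) holds.

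*Number of updates.* By (10), in the Hilbert–Schmidt norm,

$$\|M+\nu\,u\otimes\bar v-a\otimes a\|^2\le\|M-a\otimes a\|^2-\nu^2.$$

The projection does not increase this distance, whose initial value is $1$. So there are at most $\nu^{-2}$ updates. □

### 2.2.4 Counting the iterations

**Stalled iterations.** Every stall has $\varepsilon/k\le\ell\le R$. If $M$ is not updated before the next stall, the next value of $\ell$ is below $r\le\ell/2$. By Lemma 4, there are $O(\kappa^2\mathcal L)$ stalls.

**Iterations with $|I|\le2k\|q-p\|$.** By Lemma 3.a), each of them multiplies $|I|$ by at most $1-1/(270\kappa)$. A finite length $|I|$ lies in $[\varepsilon,kR]$ and never increases. So there are $O(\kappa\mathcal L)$ such iterations.

**The remaining iterations.** By Lemma 3.c), they have $\|q-p\|\ge r$ and $|I|>2kr$, with $r$ finite. We count those that use the radius set by one given stall.

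If one of them is unsuccessful, then $\|q-p\|=r$ and $|I^+|\le2kr$, so it is the last one. Each of the others, except possibly the last, creates an incumbent $p$ with $\|p'-\bar p\|<3k\ell$. By (5) and (6),

$$\|p'-p\|^2\le810\,(\lambda(\bar p)-\varphi(p'))\le405\,\xi(p'-\bar p)^2,$$

so $\|p-\bar p\|\le64\kappa\ell$. The values $\xi(p)$ of these incumbents lie in an interval of length $128k\kappa\ell$, and they are $r/(135k)$-separated by Lemma 3.a). Their number is $O(\kappa^2\ell/r)=O(\kappa^5)$.

Altogether there are $O(\kappa^7\mathcal L)$ iterations, each with $O(\kappa^8\mathcal L)$ steps. The algorithm therefore halts within the stated bound, and its output is $\varepsilon$-stationary by Lemma 1. □

# 3 Proofs of Theorem 1 and Corollary 1

Applied directly, Theorem 2 gives a bound that is polynomial in $\Lambda$. Stretching the space along $a$ would remove this dependence. We show that each failure of Algorithm 1 reveals, with constant probability, a sufficiently accurate direction along which to stretch further.

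We rescale so that $L=R=1$. Let $V\triangleq a^\perp$, and let $f_V$ denote the orthogonal projection of a vector $f$ onto $V$. Finite differences provide gradients and Hessians to any prescribed accuracy, with $O(n)$ and $O(n^2)$ evaluations respectively.

## 3.1 Large curvature reveals the partition

We call a vector $P$ *good* if $\|P_V\|\le20$.

**Lemma 5.** From a symmetric matrix $\hat H$ with $\|\hat H-\nabla^2\varphi(y)\|\le1$, one can compute two vectors with a common norm at most $6\Lambda$. One of them, $P$, is good and satisfies

$$|\langle\nabla^2\varphi(y)u,u\rangle|\le4\|u\|^2+\langle P,u\rangle^2\quad\text{for all }u.$$

**Proof.** By interlacing, $\hat H$ has at most one eigenvalue above $2$ and at most one below $-2$. Write the corresponding part of its spectral decomposition as $\alpha\otimes\alpha-\beta\otimes\beta$, where $\alpha\perp\beta$ may vanish. The vectors $f\triangleq\alpha+\beta$ and $f'\triangleq\alpha-\beta$ have the same norm, at most $2\sqrt\Lambda$, and

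$$|\langle\nabla^2\varphi(y)u,u\rangle-\langle f,u\rangle\langle f',u\rangle|\le3\|u\|^2.\tag{13}$$

Let $h\triangleq\operatorname{dist}(f',\mathbb Rf)=\operatorname{dist}(f,\mathbb Rf')$. The two vectors are $(1+h)f$ and $(1+h)f'$.

By (13), $|\langle f,u\rangle\langle f',u\rangle|\le4\|u\|^2$ on $V$. Testing a bisector of $f_V$ and $\pm f'_V$ gives $\|f_V\|\|f'_V\|\le8$. By symmetry, assume that $\|f_V\|\le\|f'_V\|$, so that $\|f_V\|\le3$.

The sine of the angle between lines satisfies the triangle inequality, so $h\le\|f_V\|+\|f'_V\|\le2\|f'_V\|$. Hence $P\triangleq(1+h)f$ satisfies $\|P_V\|\le3+16$. The last claim follows from (13) and $|\langle f',u\rangle|\le|\langle f,u\rangle|+h\|u\|$. □

We call the common norm of the two vectors the *size* of $y$. For a vector $P$, define the Euclidean norm $\|u\|_P^2\triangleq\|u\|^2+\langle P,u\rangle^2$. Let $\omega_P$ be the quantity of Remark 1 for this norm. As $\|\cdot\|_P\ge\|\cdot\|$, the Hessian remains bounded by $\Lambda$ and $\Lambda$-Lipschitz for $\|\cdot\|_P$. We set $C\triangleq11000$.

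To *probe* a segment $[y,w]$, we bisect it until its $\|\cdot\|_P$-length is at most $1/\Lambda$, always keeping the half with the larger estimated value of $\omega_P$. The estimates are accurate to $1/(2J)$, where $J$ is the number of bisections. We then apply Lemma 5 at an endpoint of the last segment.

**Lemma 6.** If $P$ is good and $\omega_P(y,w)>C$, then probing $[y,w]$ gives a point of size larger than $2\|P\|+1$.

**Proof.** By the triangle inequality, the value of $\omega_P$ on an oriented segment is at most the larger of its values on the two halves. So $\omega_P>C-1$ on the last segment. Also, $\omega_P$ is at most the largest norm of the Hessian on a segment. Hence the Hessian at the endpoint has norm larger than $C-2$ for $\|\cdot\|_P$.

Suppose that this point has size at most $2\|P\|+1$, and let $\tilde P$ be its good vector. Since $P$ is good, $\|P\|\,|\langle a,u\rangle|\le|\langle P,u\rangle|+40\|u\|$. Therefore

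$$|\langle\tilde P,u\rangle|\le20\|u\|+(2\|P\|+1)|\langle a,u\rangle|\le101\|u\|+2|\langle P,u\rangle|.$$

By Lemma 5, the norm of the Hessian is then at most $4+101^2+4<C-2$, a contradiction. □

## 3.2 The outer algorithm

We set

$$\mu'\triangleq\frac\mu{401},\qquad\tau\triangleq\frac{\mu'}{72C\sqrt n},\qquad\rho\triangleq\frac{2C}{\tau^2}.$$

**Algorithm 2** (learning the metric).

**Initialization:** set $P_1\triangleq P_2\triangleq0$. Their common norm is denoted by $K$.

**Repeat** the following *round*. For each $P\in\{P_1,P_2\}$, equip $\mathbb R^n$ with $\|\cdot\|_P$ and perform two phases.

- **`run` phase.** Run Algorithm 1 with constants $(\mu'/2,\rho)$ and accuracy $\varepsilon'\triangleq\varepsilon/((1+K)\Lambda)$. Compute the steps as in Remark 1, by finite differences. If the run halts, output its point. Interrupt it if an instruction is undefined, or if it exceeds the bound of Theorem 2 for the diameter $1+K$.

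- **`probe` phase.** Let $\mathcal S\subseteq\Omega$ be the set of all starting and ending points of the steps. For each ordered pair $(y,w)$ of distinct points of $\mathcal S$, probe $[y,w]$. Also draw a standard Gaussian vector $Z$ for $\|\cdot\|_P$, set $h\triangleq\tau\|w-y\|_PZ$, and probe $[y,y+h]$ if $\|h\|\le\frac12$.

At the end of the round, if some probe gave a point of size larger than $2K+1$, replace $(P_1,P_2)$ by the two vectors of that point.

By Lemma 5, one of $P_1$ and $P_2$ is always good.

Abrupt changes of $\varphi$ may hide between the points of $\mathcal S$. The next lemma shows that they are harmless unless the random probes are likely to find them.

**Lemma 7.** Let $P$ be good. Suppose that $\omega_P\le C$ on all ordered pairs of $\mathcal S$. Suppose also that each random segment has probability at most $\frac1{10}$ of being probed with $\omega_P>C$. Then the `run` phase for $P$ was not interrupted.

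**Proof.** In this proof, gradients and inner products refer to $\|\cdot\|_P$. Let $\hat a$ be a unit normal of $V$ for this norm. On $V$ we have $\|u\|_P^2\le401\|u\|^2$, so $\varphi$ is $\mu'$-strongly convex along $V$. We claim that, for all $y,w\in\mathcal S$,

$$\varphi(w)\ge m_y(w)\triangleq\varphi(y)+\langle\nabla\varphi(y),w-y\rangle+\tfrac{\mu'}4\|w-y\|_P^2-\tfrac\rho2\langle\hat a,w-y\rangle^2.\tag{14}$$

To prove it, subtract an affine function so that $\varphi(y)=0$ and $\nabla\varphi(y)=0$. Write $w-y=u+x\hat a$ with $u\in V$, and let $D\triangleq\|w-y\|_P>0$. If $|x|>\tau D$, then (14) follows from $\varphi(w)\ge-CD^2/2$.

Suppose that $|x|\le\tau D$. Then $D\le21\|u\|+|x|\le21+22\tau D$, so $D\le42$. For a standard Gaussian vector $Z$, set

$$h\triangleq\tau DZ,\qquad h'\triangleq h-x\hat a.$$

The laws of $h$ and $h'$ differ by a shift of at most one standard deviation, so their total variation distance is less than $\frac25$. Consider three events:

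- $\|Z\|_P>2\sqrt n$, which has probability at most $\frac14$;
- $\|h\|\le\frac12$ and $\omega_P(y,y+h)>C$, which has probability at most $\frac1{10}$;
- $\|h'\|\le\frac12$ and $\omega_P(w,w+h')>C$, which has probability at most $\frac1{10}+\frac25$.

Some outcome avoids all three. For it, $h$ and $h'$ have $\|\cdot\|_P$-norm at most $\zeta D\le\frac12$, where $\zeta\triangleq3\sqrt n\,\tau$. So both values of $\omega_P$ are at most $C$. Using also $\|\nabla\varphi(w)\|_P\le CD$, we obtain

$$|\varphi(y+h)|\le\tfrac C2\zeta^2D^2,\qquad\|\nabla\varphi(y+h)\|_P\le C\zeta D,\qquad|\varphi(w+h')-\varphi(w)|\le C\zeta D^2+\tfrac C2\zeta^2D^2.$$

The points $y+h$ and $w+h'$ differ by $u\in V$. Strong convexity between them gives

$$\varphi(w)\ge\tfrac{\mu'}2(1-\tau^2)D^2-3C\zeta D^2\ge\tfrac{\mu'}4D^2,$$

which proves (14).

Now define $\psi\triangleq\max_{y\in\mathcal S}m_y$ on $\Omega$. It satisfies Assumption 2 with the vector $\hat a$ and the constants $(\mu'/2,\rho)$. By (14), every $y\in\mathcal S$ satisfies $\psi(y)=\varphi(y)$ and $\nabla\varphi(y)+N_\Omega(y)\subseteq\partial\psi(y)$. Since $C\le\rho$, Remark 1 shows that all computed steps satisfy (1) for $\psi$. The run is thus a valid run of Algorithm 1 on $\psi$, and Theorem 2 excludes an interruption. □

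## 3.3 Proof of Theorem 1

**Correctness.** Suppose that a run halts at $y^+$, whether or not $P$ is good. Its last step has $t=0$ and length $s\le\varepsilon'/(5\rho)$. By the inclusion in Remark 1, the stationarity residual at $y^+$ for $\|\cdot\|_P$ is at most $3\rho s+\Lambda s+\delta\le\Lambda\varepsilon'$. In the original norm, it is at most $(1+K)\Lambda\varepsilon'=\varepsilon$.

**Number of rounds.** Condition on an interrupted run for a good vector. One of the two hypotheses of Lemma 7 fails. By Lemma 6, a probe then finds a point of size larger than $2K+1$ with probability at least $\frac1{10}$. Each replacement doubles $K+1$, and $K\le6\Lambda$. So the expected number of rounds is $O(\ln(2\Lambda))$.

**Cost of a round.** Theorem 2 is applied with $\kappa=2\rho/\mu'=O(n/\mu^3)$, a diameter $O(\Lambda)$, and an accuracy at least $\varepsilon/(7\Lambda^2)$. Its bound $N$ is therefore polynomial in $n$, $1/\mu$ and $\ln(2\Lambda+1/\varepsilon)$. Each step costs $O(n)$ evaluations. Each of the $O(N^2)$ probes costs $O(n^2+n\ln(2\Lambda))$ evaluations. Undoing the rescaling concludes the proof. □

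## 3.4 Proof of Corollary 1

Decomposing a vector along $V$ and $a$ shows that Assumption 1 implies Assumption 2 with constants $(\mu/2,\rho)$, where now $\rho\triangleq4\Lambda^2L^2/\mu$. Let $y$ be $e$-stationary. The subgradient inequality gives

$$\Phi(x)\ge\varphi(y)-e^2/\mu-\tfrac\rho2(x-\chi(y))^2\quad\text{for all }x\in\chi(\Omega).$$

Take $x=(1-\alpha)\chi(y)+\alpha x^*$, where $x^*$ minimizes $\Phi$ and $0<\alpha\le1$. The convexity of $\Phi$ yields

$$\varphi(y)-\min\nolimits_\Omega\varphi\le e^2/(\alpha\mu)+\alpha\rho R^2/2.$$

It remains to choose $\alpha\triangleq\min\{1,\varepsilon/(\rho R)\}$ and to apply Theorem 1 with the accuracy $e\triangleq(\alpha\mu\varepsilon R/2)^{1/2}$. □

# 4 Proofs of Theorems 3 and 4

## 4.1 Proof of Theorem 3

Run the method associated with a guess $B$ for at most $N$ calls, and suppose that it does not succeed. Let $(y_i,\varphi(y_i),g_i)$ be the answers. Then some pair $(i,j)$ satisfies

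$$\varphi(y_j)<\varphi(y_i)+\langle g_i,y_j-y_i\rangle+\tfrac\mu4\|y_j-y_i\|^2-8\rho\|B(y_j-y_i)\|^2.$$

Otherwise, the maximum over $i$ of the right-hand sides, viewed as functions of $y_j$, would belong to $\mathcal F(B,\mu/2,16\rho)$ and produce the same answers.

Compare this with the subgradient inequality for $\mathcal F(A,\mu,\rho)$. The unit vector $u$ along $y_j-y_i$ satisfies $\|Au\|^2>1/(2\kappa)+16\|Bu\|^2$.

Fix a $1$-net of the unit sphere of $\mathbb R^d$ with at most $3^d$ points. Some point $w$ of the net has $\langle w,Au\rangle\ge\|Au\|/2$, and hence

$$\langle w,(A-B)u\rangle\ge\|Au\|/4\ge\beta\triangleq(32\kappa)^{-1/2}.$$

Define the children of $B$ as the Hilbert–Schmidt projections of $B+\beta\,w\otimes u$ onto the operator-norm unit ball, for all $w$ in the net. For one child, the squared Hilbert–Schmidt distance to $A$ decreases by at least $\beta^2$. At the root $B=0$, it is at most $d$. A breadth-first search therefore succeeds at depth at most $32d\kappa$, after at most $2\cdot3^{32d^2\kappa}$ runs. □

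## 4.2 Proof of Theorem 4

Consider, respectively,

$$\varphi_1(y)\triangleq\tfrac12\|y\|^2-8\big(\langle a,y\rangle-\tfrac12\big)_+^3,\qquad\varphi_2(y)\triangleq\tfrac12\|y\|^2-\big(\langle a,y\rangle-\tfrac14\|y\|\big)_+^2.$$

The function $\varphi_1$ satisfies Assumption 1 with the stated constants, and $\varphi_1(a)=-\frac12$.

The gradient of $\varphi_2$ is Lipschitz, and its Hessian is at least $\frac34\mathrm{Id}-4\,a\otimes a$ almost everywhere, so Assumption 2 holds. Write $\varphi_2(y)=\|y\|^2f(\langle a,y\rangle/\|y\|)$. The function $f$ is strictly decreasing wherever it is nonpositive, and $f(1)<0$. Hence $a$ is the only local solution on $\Omega$.

Let $\mathcal C\triangleq\{y:\langle a,y\rangle>\|y\|/6\}$. Both tasks require an output in $\mathcal C$. At admissible points outside $\mathcal C$, both functions have the value and gradient of $\frac12\|y\|^2$.

Run the algorithm on $\frac12\|y\|^2$, and draw $a$ uniformly and independently. By the spherical cap estimate [4, Lemma 2.2], each of the $T$ queries and the output lies in $\mathcal C$ with probability at most $e^{-n/72}$. If none does, the algorithm behaves identically on $\varphi_1$ and $\varphi_2$, and it fails. Averaging over $a$ proves the claim. □

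# 5 General discussion

## 5.1 Comments on the results

The value of knowing the partition depends on the goal. For the function $\varphi_1$, this knowledge turns an exponentially hard global problem into a one-dimensional one. For stationarity under Assumption 1 or 2, a polylogarithmic dependence on the accuracy is available without it.

Algorithm 1 need not identify the partition, and $M$ need not approach $a\otimes a$. It learns only when a wrong guess has cost it time, and Lemma 4 bounds the number of such events.

Our results do not cover the whole POf. The index function is linear and the subproblems are strongly convex. Theorem 1 allows exponentially steep transitions between subproblems, but not the true discontinuities allowed in [3]. The exponents and constants are far too large for practical use, and we have not tried to optimize them.

## 5.2 Perspectives for future work

The first open question is whether the dependence on $L/\mu$ in Theorem 1 can also be made logarithmic, as it is for convex minimization by cutting planes. The walls of Lemma 1 rely on strong convexity, so another certificate would be needed.

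The second is whether the factor in Theorem 3 can be made polynomial in $\kappa$ for each fixed $d\ge2$. Lemma 4 uses the fact that a hyperplane separates the space, which has no direct analogue in higher codimension.

The third concerns nonlinear index functions. Once (2) is assumed, Lemmas 1 to 3 use only the Lipschitz continuity of the index. Linearity matters in the learning phase, where $a\otimes a$ would have to be replaced by a target that moves with the incumbent.
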